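# Asymptotically Lossless Federated Calibration Under Label Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most finite-sample guarantees in uncertainty quantification are proved for i.i.d. data, while federated data come from agents with different distributions. Under label shift, the known remedy discards half of the calibration data, and its guarantee is vacuous when agents are small. We show that two points per agent suffice to keep almost everything. Suppose that $n$ agents hold $m$ points each, with unknown label distributions over $K$ classes that are balanced in the aggregate. For any fixed fraction in $(0,1)$, the minimax total variation error of turning that fraction of the data into an i.i.d. sample from the population is of order $\min\{1,\sqrt n\,(K/n)^{m/2}\}$. Hence a fraction $1-o(1)$ can be kept when $K=o(n^{1-1/m})$, and no fixed fraction can be kept otherwise. Label shift is essential: under general heterogeneity with bounded density ratios, the price is exactly one point per agent. The reduction carries every coverage guarantee for i.i.d. data over to the federation.

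## 1. Introduction

**Federated learning** combines the data of many agents, each with its own distribution. In cross-device systems an agent may hold only a handful of labeled examples. The pooled data are then independent but not identically distributed, and no individual distribution can be learned.

**Conformal prediction** (Vovk et al., 2005) builds prediction sets with finite-sample coverage from exchangeable data. Its weighted version (Tibshirani et al., 2019) applies to heterogeneous data in principle, but the weights are sums over all permutations. Plassier et al. (2023) avoid this computation by subsampling the $N$ calibration points so that they resemble an i.i.d. sample from the mixture of the agents. They keep $N/2$ points, and their coverage bound (Theorem 2.2 there) contains the term

$$\frac{14\log N}{N}\sum_{i:\,N^i<12\log N}\sqrt{N^i},\tag{1}$$

where $N^i$ is the size of agent $i$. They conclude that small agents can be counterproductive. When all sizes are bounded, (1) diverges.

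The idea reaches beyond one procedure, because a subsample that is close to i.i.d. in total variation can be handed to *any* method. We therefore ask how much i.i.d. data a federation of small agents contains.

**Setup.** Agent $i\in[n]$ holds $N^i$ points $(X^i_l,Y^i_l)$ with labels in $[K]$, and $N=\sum_iN^i$.

**H1.** All points are mutually independent, and $(X^i_l,Y^i_l)\sim P^i=P_{X|Y}\times p_i$.

Neither $P_{X|Y}$ nor the label distributions $p_i$ are known. Define

$$P^{\rm cal}=\sum_i\frac{N^i}{N}P^i,\qquad \bar p=\sum_i\frac{N^i}{N}p_i,\qquad s=N\min_y\bar p(y).$$

Thus $s$ is the expected count of the rarest label in the whole federation. A *converter* is a randomized map from the data to $\bar N$ points, or to a failure symbol. Its *error* is the total variation distance between the law of its output and $(P^{\rm cal})^{\otimes\bar N}$.

Our **contributions** are the following.

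- We construct a converter, `FedIID`, that keeps any fixed fraction $1-\eta$ of the data with error $O(\sqrt N s^{-r/2})$ when every agent has $r\ge2$ points. With a fixed number of balanced classes, discarding $O(\sqrt{N\log N})$ points makes the error vanish (Theorem 4.1).
- We prove that the error rate is optimal among all converters, jointly in the numbers of agents and classes (Theorem 4.2).
- We determine the trade-off between size and error without label shift. Lossless conversion is then impossible (Theorem 4.3).
- We obtain personalized prediction sets with coverage error $O(1/N)$ from agents with three points each, using for instance 99% of the data (Corollary 4.4).

**Related Works.** Plassier et al. (2024) use all the data and bound the coverage bias by $O(\sqrt{\log N/N})$. They note that subsampling lowers the bias at the cost of variance. Lu et al. (2023) obtain coverage for a mixture of agents with slack of order $n/N$. See Vejling et al. (2026) for a recent personalized method. These works analyze particular procedures.

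Subsampling a stratified sample to recover a simple random sample is called inverse sampling in survey statistics (Hinkins et al., 1997). The same field estimates variances from two units per stratum, and bootstraps with one unit fewer than each stratum contains (Rao and Wu, 1988). Our variance correction and the constant $m-1$ in Theorem 4.3 are relatives of those devices.

With one point per agent, finite de Finetti theorems give sublinearly many approximately i.i.d. points (Stam, 1978; Diaconis and Freedman, 1980; Han and Niles-Weed, 2024). Garg et al. (2023) show that a second sample per source restores sublinear uniformity testing. They also observe that Poisson sample sizes make pooled data exactly i.i.d., which is our starting point. Axelrod et al. (2020) use the same error criterion for enlarging an i.i.d. sample.

Bounding the distance to a Poisson law by a functional inequality follows Kontoyiannis et al. (2005). Priors with matching moments are a standard tool for lower bounds (e.g., Wu and Yang, 2016).

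**Notation.** We write $(m)_k=m(m-1)\cdots(m-k+1)$, and $e_y$ for a basis vector of $\mathbb R^K$. The density of $\mathcal N(0,\Sigma)$ is $\varphi_\Sigma$. The law of independent Poisson variables with means $\mu_1,\dots,\mu_K$ is $\Pi_\mu$. Positive constants $c,C$ may change from line to line.

## 2. I.I.D. Samples for Federated Systems under Label Shift

**Reduction to label counts.** Fix $\eta\in(0,1)$, and set $\kappa=1-\eta/2$ and $\mu=\kappa N\bar p$. Suppose that we could generate $\xi\sim\Pi_\mu$ from the labels alone. Taking $\xi_y$ points of each label $y$ and shuffling them would give an i.i.d. sample of Poisson size. However, $\mu$ is unknown, and its estimation error is as large as the fluctuations to be simulated.

**Restoring the variance.** The vector of pooled label counts, multiplied by $\kappa$, has mean $\mu$. Its covariance falls short of $\operatorname{diag}(\mu)$ by

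$$\sum_iN^i\big[\kappa(1-\kappa)\operatorname{diag}(p_i)+\kappa^2p_ip_i^\top\big].\tag{2}$$

An agent with two points can estimate its term without bias. The estimate may be indefinite, so the agent cannot generate the missing noise itself. The *sum* of the estimates is positive definite with high probability, so the server can.

**Restoring higher moments.** For $m\ge r\ge2$ and $a\in\mathbb R^m$, let

$$\Phi_m(a)=\sum_{k=0}^r\frac{(\kappa m)^k}{(m)_k}\sum_{A\subseteq[m],\,|A|=k}\ \prod_{l\in A}(e^{a_l}-1).$$

Let $Y_1,\dots,Y_m$ be i.i.d. with law $p$, and put $x=\sum_yp(y)(e^{t_y}-1)$. Then

$$\mathbb E\,\Phi_m(t_{Y_1},\dots,t_{Y_m})=\sum_{k=0}^r\frac{(\kappa mx)^k}{k!}=e^{\kappa mx}+O(|t|^{r+1}),\tag{3}$$

and $e^{\kappa mx}$ is the moment generating function of $\Pi_{\kappa mp}$. Expanding at zero gives

$$\log\Phi_m(a)=\kappa\mathbf 1^\top a+\tfrac12a^\top\Gamma_ma+O(|a|^3),\qquad \Gamma_m=\kappa(1-\kappa)I+\frac{\kappa^2}{m-1}(\mathbf 1\mathbf 1^\top-I).$$

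In general $\Phi_m$ is the generating function of a signed measure. The next lemma shows that all its terms of order three or more can be realized by borrowing an arbitrarily small expected amount of variance from the server.

**Lemma 2.1.** *For every $\gamma>0$ there is a finitely supported random pair $(u,\tau)\in\mathbb R^m\times[0,\infty)$ such that $\mathbb E\tau\le\gamma$ and*

$$\mathbb E\exp\big(u^\top a+\tfrac12a^\top(\Gamma_m-\tau I)a\big)=\Phi_m(a)+O(|a|^{r+1}).$$

*For $r=2$ one can take $(u,\tau)=(\kappa\mathbf 1,0)$.*

The proof is in Appendix B.1. We use the deterministic choice whenever $r=2$.

## 3. Label-Aware Federated Subsampling

Splitting an agent into smaller agents preserves H1 and $P^{\rm cal}$. If all $N^i\ge r$, we may therefore assume that $r\le N^i<2r$.

> **Algorithm 1** `FedIID`
>
> **Input:** order $r$, slack $\eta$, output size $\bar N\le(1-\eta)N$.
>
> *On each agent $i$, in parallel:*
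> 1. Draw $(u_i,\tau_i)$ from Lemma 2.1 with $m=N^i$ and $\gamma=\eta/8$, independently of the data.
> 2. Let $\mathsf Y_i$ be the $K\times N^i$ matrix with columns $e_{Y^i_l}$. Compute $b_i=\mathsf Y_iu_i$ and $S_i=\mathsf Y_i(\Gamma_{N^i}-\tau_iI)\mathsf Y_i^\top$.
>
> *On the server:*
>
> 3. Set $b=\sum_ib_i$ and $S=\sum_iS_i$. Fail unless $S$ is positive definite.
> 4. Draw $\xi\in\mathbb Z^K$ with probabilities proportional to $\varphi_S(z-b)$, $z\in\mathbb Z^K$.
> 5. For each $y$, select $\xi_y$ points of label $y$ uniformly without replacement. Fail if this is impossible or if $\sum_y\xi_y<\bar N$.
>
> **Output:** the first $\bar N$ selected points, in uniformly random order.

**Remark 3.1.** The algorithm reads only labels. The server can tell each agent which points were selected, so the features stay local and any federated procedure can then run on the subsample. No knowledge of $s$ or of the $p_i$ is needed.

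## 4. Theoretical Guarantees

**Conversion guarantee.** The main result bounds the error of Algorithm 1. It is proved in Appendix B.

**Theorem 4.1.** *Assume H1 and $N^i\ge r\ge2$ for all $i$. For $\eta\in(0,1)$ and $\bar N\le(1-\eta)N$, the error of `FedIID` is at most*

$$C\sqrt N\,(\eta s)^{-r/2}+CNe^{-c\eta^2s}.\tag{4}$$

*The constants depend only on $(r,\eta)$, and are absolute when $r=2$. In particular, the error is at most $C_{r,\eta}\sqrt N\,s^{-r/2}$.*

Individual agents are unrestricted. Each may, for example, see a single class.

Suppose that $r=2$ and $\min_y\bar p(y)\ge1/(4K)$. By (4), discarding $tK\sqrt N$ points gives error $O(1/t)$ whenever $t\ge C\sqrt{\log N}$. For fixed $K\ge2$, this loss is optimal among subsampling rules up to the factor $\sqrt{\log N}$. Indeed, single-class agents have deterministic label counts, and an i.i.d. sample of size $N-O(\sqrt N)$ exceeds these counts with probability bounded away from zero.

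**Optimality.** Now let every agent have $m$ points, and let $\bar N=\lfloor\lambda n\rfloor$. Denote by $\delta_{\rm LS}$ the infimum, over all converters, of the worst error over federations satisfying H1 and $\min_y\bar p(y)\ge1/(4K)$. This is the Le Cam deficiency of the federated experiment with respect to the i.i.d. one.

**Theorem 4.2.** *Fix $m\ge1$ and $\lambda\in(0,m)$. For all large $n$ and all $K$ with $2m+2\le K\le n$,*

$$\delta_{\rm LS}\asymp\min\big\{1,\ \sqrt n\,(K/n)^{m/2}\big\},$$

*with constants depending only on $(m,\lambda)$.*

The rate does not depend on $\lambda$, so the transition is all-or-nothing. If $K=o(n^{1-1/m})$, letting $\lambda\uparrow m$ slowly gives $(1-o(1))N$ points with vanishing error. Otherwise the error does not tend to zero for any fixed $\lambda>0$. In particular, one point per agent is never enough.

**The role of label shift.** Denote by $\delta_{\rm gen}$ the same minimax error over all distributions $P^1,\dots,P^n$ on a fixed infinite standard Borel space such that $P^i\le LP^{\rm cal}$ for all $i$. The federations of Theorem 4.2 satisfy this inequality with $L=4K$. Define

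$$\lambda_{m,r}=\max\big\{\lambda\ge0:\ \text{some random }J\in\{0,\dots,m\}\text{ has }\mathbb E(J)_k=\lambda^k\text{ for all }k\le r\big\}.$$

The maximum exists by compactness, and binomial thinning shows that all smaller values are feasible. For $m\ge2$,

$$\lambda_{m,1}=m,\qquad\lambda_{m,2}=m-1,\qquad\lambda_{m,m}=1,\qquad\lambda_{m,m+1}=0.$$

The upper bounds follow from $(J)_r\le(m-r+1)(J)_{r-1}$. The second value is attained by $J=m\cdot\mathrm{Bernoulli}(1-1/m)$. The third is attained by the number of fixed points of a uniform permutation of $[m]$, a classical fact (see Diaconis and Miclo, 2023).

**Theorem 4.3.** *Fix $1\le r\le m$ and $\lambda_{m,r+1}<\lambda<\lambda_{m,r}$. For all large $n$ and all $L$ with $4\le L\le n$,*

$$\delta_{\rm gen}\asymp\min\big\{1,\ \sqrt n\,(L/n)^{r/2}\big\},$$

*with constants depending only on $(m,\lambda)$. The upper bound is attained by a subsampling rule that does not look at the data.*

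For fixed $L$, the error vanishes when $\lambda<m-1$ and stays bounded away from zero when $\lambda>m-1$. General heterogeneity thus costs exactly one point per agent.

The gap can be much larger. Take $K=L=n^a$ with $1-\frac1{m-1}<a<1-\frac1m$. The capacity is then one point per agent in general, and $m$ points per agent under label shift. Theorems 4.2 and 4.3 are proved in Appendices C and D.

**Conformal guarantees.** Run any procedure on the output of a converter with error $\delta$, and evaluate it on an independent test point. Every probability is then within $\delta$ of its value for i.i.d. calibration data. For a test point from $P^{\rm cal}$, this has three immediate consequences:

- Full conformal prediction has coverage at least $1-\alpha-\delta$.
- The jackknife+ (Barber et al., 2021) has coverage at least $1-2\alpha-\delta$.
- With continuous scores, the training-conditional coverage of split conformal prediction is within $\delta$ of its Beta law (Vovk, 2012).

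For a target agent $\star$, let $w_y=p_\star(y)/\bar p(y)$, and fix a score $V$. Let $\mathcal C_\alpha(x)$ consist of the labels $y$ for which $V(x,y)$ is at most the $(1-\alpha)$-quantile of the probability measure proportional to

$$w_y\delta_{+\infty}+\sum_{k\le\bar N}w_{Y_k}\delta_{V(X_k,Y_k)}.$$

The sum runs over the output of `FedIID`. On failure, set $\mathcal C_\alpha(x)=[K]$.

**Corollary 4.4.** *Assume H1, $N^i\ge3$ for all $i$, and that $V(X,Y)$ has a continuous law given each label. Take $r=3$ and $\bar N=\lfloor(1-\eta)N\rfloor\ge1$. For an independent $(X,Y)\sim P^\star$,*

$$\big|\mathbb P(Y\in\mathcal C_\alpha(X))-(1-\alpha)\big|\le\frac{C_\eta}{N\min_y\bar p(y)^{3/2}}.$$

This is the known-weights setting of Theorem 2.2 of Plassier et al. (2023). The term (1) and the logarithm disappear, and the fraction kept rises from $1/2$ to $1-\eta$. In exchange, the bound involves the frequency of the rarest class.

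## 5. Conclusion

Under label shift, a federation of very small agents contains asymptotically as much i.i.d. data as it has points, up to a sharp threshold on the number of classes. Without label shift it does not, and the loss is determined by a finite moment problem. The results are theoretical, and the constants for $r\ge3$ are not explicit. We have not treated the critical values $\lambda=\lambda_{m,r}$ in Theorem 4.3, and we make no differential privacy claim.

## A. A Criterion for Poisson Approximation

The appendices use the Chernoff, Rosenthal and Efron–Stein inequalities in their standard forms (Boucheron et al., 2013).

For summable $d:\mathbb Z^K\to\mathbb R$ and $q:\mathbb Z^K\to[0,\infty)$, define

$$\Psi(d,q)=\sum_z\frac{d(z)^2}{q(z)+|d(z)|},\qquad 0/0=0.$$

The summand is the perspective of the convex function $x^2/(1+|x|)$, and its partial derivatives are bounded by one. Hence $\Psi$ is positively homogeneous, jointly subadditive, and $1$-Lipschitz in each argument for the $\ell^1$ norm. Also $\Psi(d,q)\le\sum_zd(z)^2/q(z)$.

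**Lemma A.1.** *Let $Q$ be a probability on $\mathbb Z^K$ with finite mean, and let $\mu\in(0,\infty)^K$. Assume that $\min_y\mu_y\ge1$ or that $Q(\mathbb N^K)=1$. Set*

$$q_y(z)=\mu_yQ(z-e_y),\qquad d_y(z)=z_yQ(z)-q_y(z),\qquad\mathcal J(Q)=\sum_y\Psi(d_y,q_y).$$

*Then $\mathrm d_{\rm TV}(Q,\Pi_\mu)^2\le4\mathcal J(Q)$.*

*Proof.* If $z_y\le0$, then $|d_y(z)|\ge q_y(z)$, so the corresponding summand is at least $q_y(z)/2$. Under either assumption, it follows that $Q(\mathbb N^K)\ge1-2\mathcal J(Q)$.

The Poisson Poincaré inequality (Last and Penrose, 2017, Theorem 18.7) states that, for $F\in L^2(\Pi_\mu)$,

$$\operatorname{Var}_{\Pi_\mu}F\le\sum_y\mu_y\,\mathbb E_{\Pi_\mu}\big(F(\cdot+e_y)-F\big)^2.$$

Apply it to $F=\sqrt{Q/\Pi_\mu}$. Since $\mu_y\Pi_\mu(z-e_y)=z_y\Pi_\mu(z)$,

$$Q(\mathbb N^K)-\Big(\sum_z\sqrt{Q\Pi_\mu}\Big)^2\le\sum_y\sum_{z\in e_y+\mathbb N^K}\big(\sqrt{q_y+d_y}-\sqrt{q_y}\big)^2\le2\mathcal J(Q).$$

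The last step uses $(\sqrt{q+d}-\sqrt q)^2\le2d^2/(q+|d|)$ for $d\ge-q$. Conclude with $\mathrm d_{\rm TV}^2\le1-(\sum_z\sqrt{Q\Pi_\mu})^2$. ∎

## B. Conversion Guarantee: Proof of Theorem 4.1

### B.1. Proof of Lemma 2.1

Write

$$\Phi_m(a)\exp\big(-\kappa\mathbf 1^\top a-\tfrac12a^\top\Gamma_ma\big)=1+D(a)+O(|a|^{r+1}),$$

where the polynomial $D$ has only terms of degrees $3,\dots,r$. If $r=2$, then $D=0$ and we are done.

The vectors of moments of orders $1,\dots,r$ of finitely supported laws on $\mathbb R^m$ form a convex set. The moment vector of $\mathcal N(0,I)$ lies in its interior. Otherwise, separation would give a nonconstant nonnegative polynomial with Gaussian mean zero.

Because $D$ has no terms of degree below three, the Taylor coefficients of

$$e^{|a|^2/2}\Big(1+\frac v\gamma D(a/\sqrt v)\Big)$$

tend to those of $e^{|a|^2/2}$ as $v\to\infty$. For some $v\ge\gamma$, this function therefore agrees through order $r$ with the moment generating function of a finitely supported vector $\zeta$.

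Let $(u,\tau)=(\kappa\mathbf 1+\sqrt v\,\zeta,\ v)$ with probability $\gamma/v$, and $(u,\tau)=(\kappa\mathbf 1,0)$ otherwise. Then $\mathbb E\tau=\gamma$ and, through order $r$,

$$\mathbb E\,e^{(u-\kappa\mathbf 1)^\top a-\tau|a|^2/2}=1-\frac\gamma v+\frac\gamma v\Big(1+\frac v\gamma D(a)\Big)=1+D(a).\qquad∎$$

### B.2. Preliminary estimates

The vector $b_i$ and the matrix $S_i$ are supported on the labels of agent $i$, of which there are fewer than $2r$. Their norms are bounded by a constant depending on $(r,\eta)$, which is absolute if $r=2$. The constants below depend only on $r$ and on this bound.

Put $\sigma=\eta s/48$. We may assume that (4) is below one, with $C$ large and $c\le1/48$. Then $\sigma$ exceeds any prescribed constant, $K\le N$, $\min_y\mu_y\ge1$, and $Ke^{-\sigma}$ is small.

If $\Sigma\succeq\sigma I$, Poisson summation gives, for every $x\in\mathbb R^K$,

$$\Big|\sum_{z\in\mathbb Z^K}\varphi_\Sigma(z-x)-1\Big|\le\sum_{j\in\mathbb Z^K\setminus\{0\}}e^{-2\pi^2\sigma|j|^2}\le2Ke^{-\sigma}\le1.\tag{5}$$

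**Lemma B.1.** *The event $\mathcal E=\{S\succeq3\sigma I\}$ satisfies $\beta:=\mathbb P(\mathcal E^c)\le2Ke^{-c\eta^2s}$.*

*Proof.* Let $\Delta=N\operatorname{diag}(\bar p)$. The mean of $S$ is (2) minus $\sum_iN^i\,\mathbb E\tau_i\operatorname{diag}(p_i)$. Since $\kappa(1-\kappa)\ge\eta/4$, we have $\mathbb ES\succeq\eta\Delta/8$.

The matrices $A_i=\Delta^{-1/2}S_i\Delta^{-1/2}$ satisfy $\|A_i\|\le C/s$ and

$$A_i^2\preceq(C/s)\,\Delta^{-1/2}\mathsf Y_i\mathsf Y_i^\top\Delta^{-1/2}.$$

As $\sum_i\mathbb E\,\mathsf Y_i\mathsf Y_i^\top=\Delta$, it follows that $\sum_i\mathbb EA_i^2\preceq(C/s)I$.

The matrix Bernstein inequality (Tropp, 2012, Theorem 1.4) concerns independent centered symmetric $K\times K$ matrices of norm at most $R$, whose second moments sum to a matrix of norm at most $v$. Their sum has norm at least $t$ with probability at most $2K\exp(-t^2/(2v+2Rt/3))$. Apply it to $A_i-\mathbb EA_i$ with $t=\eta/16$. Outside the exceptional event, $S\succeq\eta\Delta/16\succeq3\sigma I$. ∎

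### B.3. The contribution of one agent

Let $\lambda_i=\kappa N^i$, so that $\mu_y=\sum_i\lambda_ip_i(y)$. Define functions on $\mathbb R^K$ by

$$g_i=\mathbb E\,\varphi_{\sigma I+S_i}(\cdot-b_i),\qquad h_{i,y}=\lambda_ip_i(y)\,g_i(\cdot-e_y),$$

$$g_{i,y}=\mathbb E\big[(b_{i,y}-(S_i\nabla)_y)\,\varphi_{\sigma I+S_i}(\cdot-b_i)\big].$$

**Lemma B.2.** *For all $i$ and $y$, $\ \int(g_{i,y}-h_{i,y})^2/h_{i,y}\le Cp_i(y)\sigma^{-r}$.*

*Proof.* Both functions vanish if $p_i(y)=0$, so assume $p_i(y)>0$. Let $M_i(t)=\mathbb E\exp(t^\top b_i+t^\top S_it/2)$. Lemma 2.1, applied with $a=\mathsf Y_i^\top t$, and (3) show that $M_i$ agrees through order $r$ with the moment generating function of $\Pi_{\lambda_ip_i}$. Consequently

$$R(t):=\partial_yM_i(t)-\lambda_ip_i(y)e^{t_y}M_i(t)=O(|t|^r).$$

For $\theta\in[0,1]$, set

$$F_\theta=\mathbb E\big[(b_{i,y}-\theta(S_i\nabla)_y)\varphi_{\sigma I+\theta^2S_i}(\cdot-\theta b_i)\big]-\lambda_ip_i(y)\,\mathbb E\,\varphi_{\sigma I+\theta^2S_i}(\cdot-\theta b_i-\theta e_y).$$

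Then $F_1=g_{i,y}-h_{i,y}$ and $\int e^{t^\top x}F_\theta(x)\,dx=e^{\sigma|t|^2/2}R(\theta t)$. Thus $\partial_\theta^jF_\theta$ vanishes at $\theta=0$ for $j<r$, and

$$F_1=\int_0^1\frac{(1-\theta)^{r-1}}{(r-1)!}\,\partial_\theta^rF_\theta\,d\theta.$$

Differentiating the transform $r$ times in $\theta$ produces only monomials in $t$ of degree at least $r$. Hence the $r$th derivative of each integrand in $F_\theta$ is a combination of boundedly many functions

$$\partial^\nu\varphi_{\sigma I+T}(\cdot-v),\qquad r\le|\nu|\le2r+1,$$

with bounded coefficients. Here $\nu,T,v$ are bounded and involve at most $2r$ coordinates.

The first integrand vanishes unless agent $i$ holds label $y$, which has probability at most $2rp_i(y)$. The second has the prefactor $\lambda_ip_i(y)$. So $F_1$ is a signed mixture of these functions, with total absolute weight at most $Cp_i(y)$.

By Jensen's inequality, $1/g_i(\cdot-e_y)$ is at most an average of functions $1/\varphi_{\sigma I+T'}(\cdot-v')$, with $T',v'$ of the same kind. Moreover,

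$$\int\frac{\big(\partial^\nu\varphi_{\sigma I+T}(\cdot-v)\big)^2}{\varphi_{\sigma I+T'}(\cdot-v')}\le C\sigma^{-|\nu|}.$$

To see this, integrate out all coordinates except the at most $4r$ involved, and rescale by $\sqrt\sigma$. This extracts the factor $\sigma^{-|\nu|}$. The remaining integral is bounded, since both means are near zero and both covariances are near the identity.

Minkowski's inequality now gives $\int F_1^2/g_i(\cdot-e_y)\le Cp_i(y)^2\sigma^{-r}$. Divide by $\lambda_ip_i(y)\ge p_i(y)$. ∎

### B.4. The counts are nearly Poisson

Let $Q(z)=\mathbb E[\mathbb 1_{\mathcal E}\,\varphi_S(z-b)]$ for $z\in\mathbb Z^K$. By (5), $Q$ is within $\beta+2Ke^{-\sigma}$ of the law of $\xi$ in $\ell^1$. In particular, we may assume that its mass is at least $1/2$.

The identity $x\varphi_S(x)=-S\nabla\varphi_S(x)$ yields

$$z_yQ(z)=\sum_i\mathbb E\big[\mathbb 1_{\mathcal E}\,(b_{i,y}-(S_i\nabla)_y)\varphi_S(z-b)\big].\tag{6}$$

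The event $\mathcal E_i=\{S-S_i\succeq2\sigma I\}$ contains $\mathcal E$ and is independent of $(b_i,S_i)$. On this event,

$$\varphi_S(\cdot-b)=\varphi_{\sigma I+S_i}(\cdot-b_i)*\varphi_{S-S_i-\sigma I}(\cdot-b+b_i).$$

Define a positive operator from functions on $\mathbb R^K$ to functions on $\mathbb Z^K$ by

$$\mathcal A_ig(z)=\int g(x)\,\mathbb E\big[\mathbb 1_{\mathcal E_i}\,\varphi_{S-S_i-\sigma I}(z-x-b+b_i)\big]\,dx.$$

It commutes with lattice translations, and $\|\mathcal A_ig\|_{\ell^1}\le2\|g\|_{L^1}$ by (5).

Replace $\mathcal E$ by $\mathcal E_i$ in the $i$th term of (6), and similarly in $Q$. On $\mathcal E_i$, the factorization and (5) bound the $\ell^1$ norm of each integrand by $C$. The integrand in (6) is nonzero for fewer than $2r$ labels $y$. Since $\mathbb P(\mathcal E_i\setminus\mathcal E)\le\beta$,

$$\sum_y\Big\|z_yQ-\sum_i\mathcal A_ig_{i,y}\Big\|_1+\sum_y\Big\|\mu_yQ(\cdot-e_y)-\sum_i\mathcal A_ih_{i,y}\Big\|_1\le CN\beta.$$

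The Cauchy–Schwarz inequality gives $(\mathcal A_iF)^2\le\mathcal A_i(F^2/h)\,\mathcal A_ih$. The properties of $\Psi$ and Lemma B.2 therefore imply

$$\mathcal J(Q)\le CN\beta+\sum_{i,y}\Psi\big(\mathcal A_i(g_{i,y}-h_{i,y}),\,\mathcal A_ih_{i,y}\big)\le CN\beta+Cn\sigma^{-r}.$$

Normalizing $Q$ at most doubles $\mathcal J(Q)$. Lemmas A.1 and B.1 then show that the distance from the law of $\xi$ to $\Pi_\mu$ obeys the bound (4).

### B.5. From counts to samples

For each label $y$, take an infinite i.i.d. sequence from $P_{X|Y=y}$, independent of all labels and of $\xi$. We may generate the features so that the points of label $y$, listed in the random order used in step 5, form the start of this sequence.

Consider the ideal procedure that takes the first $\xi_y$ terms of each sequence and shuffles them. If $\xi\sim\Pi_\mu$, then, given $\sum_y\xi_y$, the result is exactly i.i.d. from $P^{\rm cal}$. The event $\sum_y\xi_y<\bar N$ has probability at most $e^{-c\eta^2N}$.

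The real and ideal procedures agree unless some $\xi_y$ exceeds the number $N_y$ of available points. That requires $\xi_y>t_y$ or $N_y<t_y$, where $t_y=(1-\eta/4)N\bar p(y)$. By Chernoff's bound, the union of these events has probability at most $2Ke^{-c\eta^2s}$ plus the distance from the law of $\xi$ to $\Pi_\mu$. This proves (4).

For the last assertion of the theorem, we may assume $s\ge N^{1/r}$. For fixed $\eta$, the second term of (4) is then at most a constant times the first. ∎

### B.6. Proof of Corollary 4.4

For i.i.d. calibration data without ties, the coverage is at least $1-\alpha$ (Tibshirani et al., 2019). It exceeds $1-\alpha$ by at most the expected largest normalized weight (Plassier et al., 2023, Theorem C.3).

Under $\bar p$, we have $\mathbb Ew_Y=1$ and $\operatorname{Var}w_Y\le\|w\|_\infty$. Chebyshev's inequality gives $\mathbb P(\sum_kw_{Y_k}<\bar N/2)\le4\|w\|_\infty/\bar N$. The excess is therefore at most $6\|w\|_\infty/\bar N\le6/(\bar N\min_y\bar p(y))$. Add the conversion error $C_\eta\sqrt Ns^{-3/2}$. ∎

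## C. Minimax Lower Bounds

### C.1. Two priors and a test

Fix an integer $k\ge2$ and an integer $G$ with $1\le G\le n^{(k-2)/(k-1)}$. Set

$$\ell=n/G\ge n^{1/(k-1)},\qquad\varepsilon=\sqrt n\,\ell^{-(k-1)/2}\le1.$$

A *color* is a pair $(g,\omega)$, where $g\in[G]$ and $\omega$ is a $2k$th root of unity. Under the prior indexed by $\pm$, each agent independently draws $g_i$ uniformly from $[G]$, and $\theta_i$ uniformly from the solutions of $\theta^k=\pm1$. Its color distribution is

$$p_i(g,\omega)=\mathbb 1\{g=g_i\}\,\frac{1+\operatorname{Re}(\bar\theta_i\omega)}{2k}.$$

We use two properties of these priors.

**(a)** A polynomial in $(\theta_i,\bar\theta_i)$ of total degree below $k$ has the same mean under both priors.

**(b)** Every color satisfies $\bar p(g,\omega)\ge1/(4kG)$, except with probability $\beta_0\le2kGe^{-\ell/16}=o(\varepsilon)$. Indeed, $2k\sum_ip_i(g,\omega)$ is a sum of independent variables in $[0,2]$ with mean $\ell$.

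Let $J\in\mathbb N^n$ be random and independent of the $p_i$, with $\max_i\mathbb EJ_i^q\le A_q$ for every $q$. Agent $i$ contributes $J_i$ independent colors from $p_i$. Let $W_g$ be the sum of $\omega$ over all contributed colors $(g,\omega)$. For $t\in(0,1]$, define

$$T=(G\ell^k)^{-1/2}\sum_g\operatorname{Re}W_g^k,\qquad\Delta_t(J)=\mathbb E_+\sin(tT)-\mathbb E_-\sin(tT),$$

and let $\mathfrak m_k(J)=n^{-1}\sum_i\mathbb E(J_i)_k$.

**Lemma C.1.** *There is a constant $C$, depending only on $k$ and $(A_q)$, such that*

$$\big|\Delta_t(J)-2^{1-k}t\varepsilon\,\mathfrak m_k(J)\big|\le Ct^2\varepsilon.$$

*Proof.* We allow each agent its own sign $\varsigma_i\in\{\pm1\}$.

*Linear term.* Let $U_i$ be the sum of the roots contributed by agent $i$. We have $\mathbb E[\omega\mid\theta_i]=\theta_i/2$ and $\mathbb E[\omega^a\mid\theta_i]=0$ for $2\le a\le k$. Hence

$$\mathbb E[U_i^a\mid\theta_i,J]=(J_i)_a(\theta_i/2)^a,\qquad 1\le a\le k.$$

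Since $\mathbb E\theta_i^a=0$ for $0<a<k$, all cross terms in $W_g^k$ have mean zero. Therefore

$$\mathbb E[T\mid J]=2^{-k}\varepsilon\,n^{-1}\sum_i\varsigma_i(J_i)_k.\tag{7}$$

This gives the main term. It remains to treat $\psi(x)=\sin(tx)-tx$, which satisfies $|\psi'(x)|\le t^2|x|$ and $|\psi^{(j)}|\le t^2$ for $j\ge2$.

*Moment bounds.* Let $T^{(i)}$ and $W$ be the values of $T$ and $W_{g_i}$ without agent $i$. Then $T=T^{(i)}+h(U_i)$, where

$$h(v)=(G\ell^k)^{-1/2}\operatorname{Re}\big((W+v)^k-W^k\big).$$

Rosenthal's inequality, applied given $J$, shows that $\Omega=1+J_i+|W|/\sqrt\ell$ has bounded moments of every order. Regard $h$ as a function on $\mathbb R^2$. For $|v|\le J_i$ and $1\le a\le k$,

$$\|D^ah(v)\|\le C\Omega^kG^{-1/2}\ell^{-a/2},\qquad|h(v)|\le C\Omega^{k+1}n^{-1/2}.$$

The Efron–Stein inequality, applied given $J$, and (7) yield $\mathbb ET^2\le C$. Hence also $\mathbb E(T^{(i)})^2\le C$. These bounds hold for every choice of signs.

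*Switching one sign.* By the chain rule, for $|v|\le J_i$,

$$\big\|D^k[\psi(T^{(i)}+h)](v)\big\|\le Ct^2(1+|T^{(i)}|)\,\Omega^C\,G^{-1/2}\ell^{-k/2}.$$

Condition on $J$, on $g_i$, and on the other agents. A mixed moment of $(U_i,\bar U_i)$ of order $a$, given $\theta_i$, is a polynomial of degree at most $a$ in $(\theta_i,\bar\theta_i)$. By (a), the Taylor polynomial of degree $k-1$ at $v=0$, evaluated at $U_i$, has the same mean for both values of $\varsigma_i$.

Switching $\varsigma_i$ therefore changes $\mathbb E\psi(T)$ by at most $Ct^2G^{-1/2}\ell^{-k/2}=Ct^2\varepsilon/n$. Sum over $i$. ∎

An i.i.d. sample of size $\bar N$ from $\bar p$ corresponds to a multinomial vector $J'$ with $\bar N$ trials and equal probabilities. Its moments are bounded, and $\mathfrak m_k(J')=(\bar N)_k/n^k\to\lambda^k$.

### C.2. Proof of Theorem 4.2

The upper bound is trivial for $m=1$. For $m\ge2$, it is Theorem 4.1 with $r=m$ and $s\ge N/(4K)$.

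For the lower bound, take

$$k=m+1,\qquad G=\big\lfloor\min\{K/(2k),\ n^{(k-2)/(k-1)}\}\big\rfloor.$$

Then $\varepsilon\ge c\min\{1,\sqrt n(K/n)^{m/2}\}$. Partition $[K]$ into $2kG$ blocks of nearly equal size, one per color. Given its color, let a label be uniform in the corresponding block, and let the features be constant. Each block has at most $K/(kG)$ labels. By (b), $\min_y\bar p(y)\ge1/(4K)$ except with probability $\beta_0$.

The likelihood of an agent's $m$ points is a polynomial of degree at most $m<k$ in $(\theta_i,\bar\theta_i)$. By (a), the data have the same law under both priors, and so does the output of any converter.

If the converter has worst-case error $\delta$, evaluating $\sin(tT)$ on its output gives $|\Delta_t(J')|\le4(\delta+\beta_0)$. Lemma C.1 with a small constant $t$ gives $|\Delta_t(J')|\ge c\varepsilon$. Since $\beta_0=o(\varepsilon)$, we obtain $\delta\ge c\varepsilon$. ∎

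### C.3. Lower bound in Theorem 4.3

Identify a countably infinite subset of the sample space with $\mathbb N$. Fix a converter with worst-case error $\delta$, and let $D$ be a large integer. We write $o_D(1)$ for terms that vanish as $D\to\infty$ with $n$ fixed.

Feed the converter $N$ distinct, uniformly random elements of $[D^2]$. If it outputs $\bar N$ distinct input points, let $J_i$ be the number taken from agent $i$. Otherwise let $J$ be a fixed vector in $\{0,\dots,m\}^n$ with sum $\bar N$.

Since $\lambda>\lambda_{m,r+1}$, the vector $(\lambda^k)_{k\le r+1}$ is at positive distance from the compact set of factorial moment vectors of laws on $\{0,\dots,m\}$. Also $\mathfrak m_1(J)=\bar N/n$. For large $n$, some $k\in\{2,\dots,r+1\}$ therefore satisfies

$$|\mathfrak m_k(J)-\mathfrak m_k(J')|\ge c.$$

Use the priors with this $k$ and with $G=\lfloor\min\{L/4,\,n^{(k-2)/(k-1)}\}\rfloor$. Assign to the colors disjoint, uniformly random subsets of $[D^2]$, each of size $D$. Let $P^i$ draw a color from $p_i$, and then a uniform point of that color. On the event in (b), $P^i\le4G\,P^{\rm cal}\le LP^{\rm cal}$.

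The following statements hold up to $o_D(1)$ in total variation.

- The inputs are distinct, uniform, and independent of their colors and of the $p_i$. This follows from symmetry under permutations of $[D^2]$.
- No output point other than an input has a color. Given the inputs, any other point is colored with probability at most $2kGD/(D^2-N)$.
- An i.i.d. sample from $P^{\rm cal}$ consists of distinct colored points.

Hence the output consists of distinct inputs, except with probability $\delta+\beta_0+o_D(1)$. The selection is independent of the colors and of the $p_i$, and its counts are distributed as $J$.

Evaluate $\sin(tT)$ on the output, assigning zero unless the output consists of distinct colored points. Under either prior, its mean is within $2(\delta+\beta_0)+o_D(1)$ of the value for $J$, and also of the value for $J'$. Thus

$$|\Delta_t(J)-\Delta_t(J')|\le8(\delta+\beta_0)+o_D(1).$$

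By Lemma C.1 with a small constant $t$, the left side is at least $c\varepsilon$. Since $k-1\le r$ and $L\le n$, we have $\varepsilon\ge c\min\{1,\sqrt n(L/n)^{r/2}\}$. Taking $D$ large completes the proof. ∎

## D. Conversion without Label Shift: Upper Bound in Theorem 4.3

We may assume that $r\ge2$ and $\epsilon:=L/n\le1/2$.

**The rule.** Fix $\lambda'\in(\lambda,\lambda_{m,r})$. Thinning a law that attains $\lambda_{m,r}$ gives a law $\nu$ whose first $r$ factorial moments are $(\lambda')^k$, and whose support is an interval $\{0,\dots,m'\}$. Each agent independently draws $J_i\sim\nu$ and contributes $J_i$ points. The server shuffles them and keeps $\bar N$, failing if there are too few.

The rule commutes with coarsening the sample space, and coarsening preserves $P^i\le LP^{\rm cal}$. Total variation is a supremum over products of finite partitions. It therefore suffices to treat distributions $p_i$ on a finite alphabet with $\bar p>0$, with constants independent of the alphabet.

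Let $Q$ be the law of the contributed counts, and let $\mu=\lambda'n\bar p$. A Poisson total falls below $\bar N$ with probability at most $e^{-cn}$. By Lemma A.1, it remains to prove that $\mathcal J(Q)\le Cn\epsilon^r$.

**Reduction to a smoothness estimate.** Identify measures on counts with their generating polynomials. Put $\phi(x)=\sum_l\nu_lx^l$ and $P_j=\sum_yp_j(y)x_y$. Then $Q=\phi(P_i)Q^{-i}$, where $Q^{-i}=\prod_{j\ne i}\phi(P_j)$.

Moment matching gives $\phi'/\lambda'-\phi=(x-1)^rB(x)$, where $B$ has degree at most $m'$. Its coefficients thus satisfy $|B_l|\le C\nu_l$, and

$$\partial_{x_y}Q-\mu_yQ=\lambda'\sum_ip_i(y)\,B(P_i)(P_i-1)^rQ^{-i}.$$

The left side is the generating polynomial of $d_y(\cdot+e_y)$. By subadditivity, convolving both arguments of $\Psi$ with a probability measure does not increase it. Also $\Psi(ad,q)\le\max(1,a^2)\Psi(d,q)$. Hence

$$\mathcal J(Q)\le C\sum_i\Psi\big((P_i-1)^rQ^{-i},\,Q^{-i}\big).\tag{8}$$

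**Inserting a point.** Fix $i$, and put $c_0=\min(\nu_0,\nu_1)/r$. Generate the $J_j$, $j\ne i$, as follows. Agent $j$ joins each of $r$ disjoint groups with probability $2c_0$, in which case $J_j$ is a fair bit. Otherwise $J_j$ is drawn from the residual law.

Within one group, let $O$ and $F$ be the sets of agents with bits $0$ and $1$. Let $Y_j$ be the point of $j\in F$. Write $f_j=p_j/\bar p\le L$ and $f_A=\sum_{j\in A}f_j\le n$.

Draw an extra point $y\sim p_i$. If $f_O(y)\ge c_0n/4$, give it to $j\in O$ with probability $f_j(y)/f_O(y)$. Otherwise abort. Given the groups, the resulting sub-probability law of the group's configuration has density

$$\rho=\sum_{j\in F}\frac{f_i(Y_j)}{f_{O\cup\{j\}}(Y_j)}\,\mathbb 1\big\{f_{O\cup\{j\}}(Y_j)\ge c_0n/4\big\}$$

with respect to its original law.

For each $y$, both $f_O(y)$ and $f_F(y)$ are sums of independent variables in $[0,L]$, with a common mean in $[c_0n/2,\,c_0n]$. Thus $\mathbb P(f_O(y)<c_0n/4)\le e^{-c/\epsilon}$, and $\|f_F(y)-f_O(y)\|_{2r}\le C\sqrt{nL}$.

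Next, $\mathbb E[\rho\mid O,F]=\sum_yp_i(y)H(y)$, where

$$H=\sum_{j\in F}\frac{f_j}{f_O+f_j}\,\mathbb 1\{f_O+f_j\ge c_0n/4\}\le4/c_0.$$

When $f_O\ge c_0n/4$, we have $f_F/(f_O+L)\le H\le f_F/f_O$. Therefore $\|H(y)-1\|_{2r}\le C\sqrt\epsilon$ for each $y$.

Given $(O,F)$, the variable $\rho$ is a sum of independent terms in $[0,4\epsilon/c_0]$, with mean at most $4/c_0$. The inequalities of Rosenthal and Minkowski now give

$$\|\rho-1\|_{2r}\le C\sqrt\epsilon.$$

**Conclusion.** Given the groups, their configurations are independent. Apply one factor $P_i-1$ to each group, and let $R=\prod_{a=1}^r(\rho_a-1)$, where $\rho_a$ is the density for group $a$. Each factor gives a signed measure of norm at most two, with or without the aborted insertions. Consequently $(P_i-1)^rQ^{-i}$ is within $r2^re^{-c/\epsilon}$ in $\ell^1$ of

$$z\mapsto\mathbb E\big[R\,\mathbb 1\{\text{the counts without agent }i\text{ equal }z\}\big].$$

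The inequalities of Cauchy–Schwarz and Hölder bound each term of (8) by

$$\mathbb ER^2+r2^re^{-c/\epsilon}\le C\epsilon^r.$$

Thus $\mathcal J(Q)\le Cn\epsilon^r$, and the error of the rule is at most $C\sqrt n\,(L/n)^{r/2}$. ∎
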